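# Beyond the Median: Order-Optimal Error Decay for Repetitions of the ApproxMC Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing-based model counters reach high confidence by running a core procedure $t$ times and returning a median. Yang and Meel showed that, for tolerance $\sqrt2-1\le\varepsilon<1$, rounding the estimates lowers the bound on the error probability to $O(t^{-1/2}0.75^t)$. We show that, with the standard dense XOR constraints, a different way of combining the same runs has error probability at most $3^{-t}$ for every $\varepsilon\ge\sqrt2-1$, and at most $0.411^t$ for every $\varepsilon>0$.

We then determine the smallest possible base of this exponential decay, up to an absolute constant factor, for every tolerance $\varepsilon$ and every cell threshold $T$. The minimum is over all rules that see the number of constraints and the cell size of each run. For fixed $\varepsilon$, the optimal base is $\Theta(T^{-\nu/(\nu+1)})$ with $\nu=\lceil2\log_2(1+\varepsilon)\rceil$, whereas a median has base $\Omega(T^{-1/2})$ however the estimates are rounded.

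## 1 Introduction

Model counting asks for the number $N$ of satisfying assignments of a Boolean formula. It arises in network reliability, probabilistic inference and quantitative verification. The problem is #P-complete [11], but Stockmeyer showed that hashing and an NP oracle suffice to approximate $N$ within a factor $1+\varepsilon$ with probability $1-\delta$ [10]. The counter ApproxMC [3,4] made this approach practical.

The core of ApproxMC adds random XOR constraints until fewer than $T$ solutions remain. It counts these solutions and scales the result. The core is run $t$ times, and the median is returned. The error probability decays like $\rho^t$ for some *base* $\rho<1$, so about $\ln(1/\delta)/\ln(1/\rho)$ runs are needed. For small $\delta$, the base governs the running time.

Yang and Meel [13] round each estimate before taking the median. At the default threshold and for $\sqrt2-1\le\varepsilon<1$, their counter RoundMC (also called ApproxMC6) lowers the proved base from $0.96$ to $0.75$. FlexMC [7] optimizes the parameters of that analysis, but its bound stays above $0.48$ in the same setting (Section 6). ApproxMC7 [9] uses a cheaper core for large tolerances. These works leave open how small the base can be.

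We answer this question up to a constant factor. Our results assume dense XOR constraints, in which each variable occurs with probability $1/2$. The core is left as it is, apart from a convention for runs that use up the hash function (Section 2.1).

1. **An explicit bound (Theorem 1).** At the default threshold, the error probability can be made at most $3^{-t}$ for all $\varepsilon\ge\sqrt2-1$, and at most $0.411^t$ for all $\varepsilon>0$. For $\varepsilon=0.8$ and $\delta=0.001$, six runs suffice, against 19 for RoundMC.
2. **The optimal base (Theorem 2).** For all $\varepsilon>0$ and $T\ge1$, we give upper and lower bounds on the best base that agree up to an absolute constant factor. The lower bound covers every rule that sees the number of constraints and the cell size of each run.
3. **A separation from the median (Proposition 2, Corollary 1).** No rounding makes the median optimal when $\varepsilon>\sqrt2-1$ is fixed and $T$ is large, or when $T$ is fixed and $\varepsilon$ is large.

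The main observation is that the scaled cell sizes form a martingale with asymmetric tails. One constraint can send the estimate to zero, but it can at most double it. A large underestimate therefore needs one unlucky constraint, while a large overestimate needs several. The median pays for the worse of the two tails. We replace it by a product of scores that weighs each tail by its probability.

Section 2 fixes notation, and Section 3 discusses related work. Section 4 constructs hard formulas and shows the weakness of the median. Section 5 presents the algorithm and proves the main theorems. Section 6 compares the bounds numerically, and Section 7 concludes.

## 2 Notation and Preliminaries

Let $F$ be a formula on $n$ variables, let $\mathsf{sol}(F)\subseteq\mathbb F_2^n$ be its set of solutions, and let $N=|\mathsf{sol}(F)|$. An estimate is *correct* if it lies in $[N/(1+\varepsilon),(1+\varepsilon)N]$. We write $\log$ for $\log_2$. Implied constants are absolute unless a parameter is declared fixed. Our upper bounds treat $\mathsf{sol}(F)$ as an arbitrary set, so they also apply to projected counting.

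We use Cantelli's inequality: if $\operatorname{Var}[W]\le v$ and $x\ge0$, then each of the events $W\ge\mathsf E[W]+x$ and $W\le\mathsf E[W]-x$ has probability at most $v/(v+x^2)$.

### 2.1 XOR Hashing and the Core

Let $h_1,h_2,\dots$ be independent, uniformly random affine functions $\mathbb F_2^n\to\mathbb F_2$. The $m$-th *cell* is the set of solutions on which $h_1,\dots,h_m$ vanish, and $C_m$ is its size. For an integer threshold $T\ge1$, let
$$M=\min\{m: C_m<T\}.$$
The core finds the *outcome* $(M,C_M)$ by SAT calls, as in [4,13]. Those papers draw only $n$ constraints. If $C_n\ge T$, which has probability at most $1/T$, we keep drawing. Since $\mathsf E[C_m]=N2^{-m}$, the level $M$ is finite almost surely.

A formula with $N<T$ is counted exactly, so we assume $N\ge T$ unless stated otherwise. The *default threshold* of [13] is
$$T_\varepsilon=\left\lceil 9.84\,(1+2\varepsilon)(1+\varepsilon)/\varepsilon^2\right\rceil .$$

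Put $X_m=2^mC_m$. We use a plain estimate and a rounded estimate,
$$X=X_M,\qquad Y=2^M\max\{C_M,T/2\}.$$
Note that $X\le Y$ and $2^{M-1}T\le Y<2^MT$.

**Proposition 1.** *Given $h_1,\dots,h_m$, the variable $C_{m+1}$ is symmetric about $C_m/2$ and has variance $C_m/4$. Hence $(X_m)$ is a martingale with $X_0=N$, $X_{m+1}\le2X_m$ and $\operatorname{Var}[X_m]\le2^mN$.*

*Proof.* The values of $h_{m+1}$ are uniform and pairwise independent, which gives the mean and variance. Replacing $h_{m+1}$ by $h_{m+1}+1$ replaces $C_{m+1}$ by $C_m-C_{m+1}$, which gives the symmetry. Finally, $\operatorname{Var}[X_m]=\sum_{i<m}4^i\,\mathsf E[C_i]\le 2^mN$. ∎

A *rule* maps $t$ independent outcomes to an estimate. It may be randomized and may depend on $n,\varepsilon,T,t$. Let $\mathsf{Error}_t$ be the event that the estimate is incorrect, and let
$$\mathsf{Opt}_t(\varepsilon,T)=\inf_{\text{rules}}\ \sup_F\ \Pr[\mathsf{Error}_t].$$
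The *base* of a sequence of error probabilities $e_t$ is $\limsup_t e_t^{1/t}$.

### 2.2 Helpful Parameters

Two counts share no correct estimate exactly when their ratio exceeds $R=(1+\varepsilon)^2$. Write $R=2^r(1+\gamma)$, where $r\ge0$ is an integer and $0\le\gamma<1$. Define
$$\kappa=1+\lceil\log T\rceil,\qquad g=\log(1+\gamma^2T),$$
$$a=r\kappa+g,\qquad b=\log\Big(1+\frac{T(R-1)^2}{R}\Big).$$
Then $2T\le2^\kappa<4T$ and $0\le g\le\kappa$. Roughly, $2^{-a}$ and $2^{-b}$ are the worst-case probabilities that one run is too high, respectively too low, by a factor $R$.

Let $\Lambda(x,y)=xy/(x+y)$ and $\Lambda=\Lambda(a,b)$. Both partial derivatives of $\Lambda(x,y)$ lie in $[0,1]$, and
$$\partial_x\Lambda(x,y)=y^2/(x+y)^2\le y/x. \tag{1}$$
We call the threshold *large* if $\kappa\ge2r+22$, and *small* otherwise.

**Lemma 1.**

1. *If $r=0$, then $a-1\le b\le a$. If $r\ge1$, then $\kappa+r-4\le b\le\kappa+r$. In both cases $b\le2\Lambda+1$.*
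2. *If the threshold is small, then $\Lambda=\kappa+r-\frac{r}{\kappa+1}+O(1)$.*

*Proof.* For $r=0$ we have $2^b=1+\gamma^2T/R$ with $1<R<2$. For $r\ge1$ we have $TR/4\le2^b\le TR$. In both cases $b\le a+1$, so $\Lambda\ge\min\{a,b\}/2\ge(b-1)/2$.

In the second statement, both sides are bounded if $r=0$. If $r\ge1$, then $\kappa\le23r$. Replacing $b$ by $\kappa+r$ gives
$$\Lambda=\kappa+r-\frac{(\kappa+r)^2}{r(\kappa+1)+\kappa+g}+O(1).$$
The fraction equals $\frac r{\kappa+1}(1+O(\kappa/r))=\frac r{\kappa+1}+O(1)$. ∎

## 3 Related Work

The closest work is that of Yang and Meel [13]. They bound underestimates and overestimates separately, and our estimate $Y$ is an instance of their rounding. Lei et al. [7] turn their proof into an optimization problem over the threshold and the rounding value. Both analyses apply second-moment bounds level by level, and they hold for general 2-universal families. Ours uses the independence of successive XOR constraints. ApproxMC7 [9], which requires $\varepsilon>1$, only tests cells for emptiness. This corresponds to $T=1$. All three counters return a median.

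The core is a form of adaptive sampling, whose estimate is known to be unbiased under fully random hashing [5]. For linear hashing, Bshouty [1] bounds the load of a fixed bucket by counting independent tuples. We reuse that argument in Lemma 5(2).

Our way of combining runs is an M-estimator in the style of Catoni [2], which Huber [6] adapted to bounded relative variance. See [12] for recent work on optimal estimators for heavy-tailed means. The expression in Theorem 1 is Nishiyama's bound [8] on the Hellinger affinity of two laws with given means and variances. The random cutoff in our algorithm is the randomized Markov inequality [14], and our lower bound uses Le Cam's two-point method. We claim no novelty for these statistical tools. Our contribution is the analysis of the core, the hard formulas, and the resulting bounds on $\Pr[\mathsf{Error}_t]$.

## 4 Weakness of the Median

We first construct two formulas that require different answers but can produce the same outcomes.

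**Lemma 2.** *There are formulas $F_0,F_1$ on the same variables, with counts $N_0\ge T$ and $N_1>RN_0$, whose outcome distributions $P_0,P_1$ satisfy the following.*

1. *If the threshold is large, there are outcomes $o_0,o_1$ with*
$$P_0(o_0),\,P_1(o_1)\ge\tfrac14,\qquad P_0(o_1)\ge\tfrac14\,2^{-(a+4r+8)},\qquad P_1(o_0)\ge\tfrac14\,2^{-(b+8)}.$$
2. *If the threshold is small, there are distinct outcomes $\omega_0,\dots,\omega_{r+1}$ with*
$$P_0(\omega_j)\ge2^{-\kappa(j+1)},\qquad P_1(\omega_j)\ge\tfrac14\,2^{-(\kappa+r+1-j)}.$$
*At $j=w:=\lfloor(r+1)/(\kappa+1)\rfloor$, both bounds are $\Omega(2^{-\Lambda})$.*

*Proof.* Every subset of a cube is the solution set of a formula, and adding variables fixed to zero does not change the outcome distribution. So it suffices to construct sets. We use sets $B\times\mathbb F_2^d$ with $B\subseteq\mathbb F_2^\ell$.

Let $V_m\subseteq\mathbb F_2^{\ell+d}$ be the zero set of $h_1,\dots,h_m$. If it is nonempty, it projects onto an affine subspace $A_m\subseteq\mathbb F_2^\ell$ with fibres of a common dimension $f_m$, and $C_m=|B\cap A_m|\,2^{f_m}$. The restriction of $h_{m+1}$ is uniform among the $2|V_m|$ affine functions on $V_m$. We distinguish four kinds of step.

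- In a *regular step*, the function is nonconstant on the fibres. This has probability $1-2^{-f_m}$. It keeps $A_m$, lowers $f_m$ by one, and halves the count.
- In a *stall*, the function is $0$, and the count is unchanged.
- In a *kill*, the function is $1$, and the count becomes zero.
- In a *cut* along a hyperplane $K$ of $A_m$, the function vanishes exactly above $K$. The count becomes $|B\cap K|\,2^{f_m}$.

A stall, a kill and each particular cut have probability $1/(2|V_m|)$. The regular steps of a run occur at distinct values $f_m\ge1$. In any prescribed sequence of steps, they therefore contribute a factor of at least $\prod_{f\ge1}(1-2^{-f})>1/4$.

*Small threshold.* Take the full cubes of dimensions $\kappa-1$ and $\kappa+r$, whose sizes have ratio $2^{r+1}>R$. Let $\omega_j=(j+1,0)$. The first cube produces $\omega_j$ by $j$ stalls and a kill. The second produces it by $j$ regular steps and a kill. This gives the two bounds. The claim at $j=w$ follows from Lemma 1(2).

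*Large threshold.* Let $k\ge1$ be the largest integer with $1/(2^k-1)>\gamma$ and $4^k<T$. By maximality, $4^{k+1}\gamma^2\ge1$ or $4^{k+1}\ge T$. Hence
$$4^k/T\ge2^{-g-2}. \tag{2}$$
Put $R'=2^{r+k}/(2^k-1)$, so that $R<R'\le2^{r+1}$. For every linear form $\lambda$ on $\mathbb F_2^k\times\mathbb F_2^k$, summing first over $x$ gives the standard identity
$$\textstyle\sum_{x,y}(-1)^{x\cdot y+\lambda(x,y)}=\pm2^k. \tag{3}$$

Let $B_0=\{(x,y):x\cdot y=1\}$. It has $2^{k-1}(2^k-1)$ points and density at least $1/4$. By (3), $\sum_{B_0}(-1)^\lambda=\pm2^{k-1}$ for each $\lambda\ne0$. So there are $4^k-1$ hyperplanes that each contain exactly $4^{k-1}$ points of $B_0$. Call them *heavy*.

Next we choose a set $B_1$ of density $1/2$, together with *light* hyperplanes that each contain exactly a fraction $1/(2R')$ of $B_1$.

- If $r=0$, let $B_1=\{(x,y,z):z=x\cdot y\}$. By (3), for each $\lambda$ one of the hyperplanes $z=\lambda$ and $z=\lambda+1$ is light. This gives $4^k$ light hyperplanes.
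- If $r\ge1$, let $B_1\subseteq\mathbb F_2^{k+r+2}$ have $2^{k+r+1}$ points, exactly $2^k-1$ of them in a fixed hyperplane. That hyperplane is light.

Both $B_0$ and $B_1$ have fewer than $T$ points, since $2^k<\sqrt T$ and $2^{r+1}\le\sqrt T$. Both $R'|B_0|$ and $|B_1|$ are powers of two. So we can choose $d_0,d_1$ such that the sets $B_i\times\mathbb F_2^{d_i}$ have sizes $N_0\ge4T$ and $N_1=R'N_0$.

Let $o_i$ be the unique pair $(m,c)$ with $2^mc=N_i$ and $T/2\le c<T$. A regular step is possible whenever the count is at least $T>|B_i|$, and a run of regular steps ends in $o_i$. Thus $P_i(o_i)\ge1/4$.

For $P_0(o_1)$, take regular steps until the count is in $[2T,4T)$, at which point $|V_m|<16T$. Then take $r$ stalls and one heavy cut. This multiplies $X_m$ by $R'$ and leaves a count of at least $T$. Regular steps now lead to $o_1$. By (2) and $32T\le2^{\kappa+4}$,
$$P_0(o_1)\ge\tfrac14(4^k-1)(32T)^{-r-1}\ge\tfrac14\,2^{-(a+4r+8)}.$$

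For $P_1(o_0)$, take regular steps until the count is in $[2R'T,4R'T)$, at which point $|V_m|<2^{r+4}T$. A light cut divides $X_m$ by $R'$ and leaves a count in $[T,2T)$. One regular step then gives $o_0$. Each light cut has probability at least $2^{-r-5}/T$. By Lemma 1(1), and by (2) if $r=0$, the light cuts have total probability at least $2^{-b-8}$. ∎

A *median rule* applies an arbitrary function to each outcome and returns the median of the $t$ values, where $t$ is odd. This covers every choice of rounding in [7,9,13].

**Proposition 2.** *The worst-case error of every median rule has base $\Omega(T^{-1/2})$ for fixed $\varepsilon$ and $T\to\infty$. It has base $\Omega(\varepsilon^{-\kappa/(\kappa+1)})$ for fixed $T$ and $\varepsilon\to\infty$.*

*Proof.* Suppose an outcome has probability at least $\pi$ under both $P_0$ and $P_1$. Its value is incorrect for one of the two formulas. That value is the median whenever the first $(t+1)/2$ runs all produce the outcome. So the error probability is at least $\pi^{(t+1)/2}$ on one of the formulas.

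For fixed $\varepsilon$, use $o_0$, with $\pi=2^{-b-10}=\Omega(1/T)$. For fixed $T$, use $\omega_w$, with $\pi=\Omega(2^{-\Lambda})=\Omega(\varepsilon^{-2\kappa/(\kappa+1)})$. ∎

## 5 Scored Model Counting

We present the algorithm in Section 5.1 and the main theorems in Section 5.2. Sections 5.3–5.5 contain the deferred proofs.

### 5.1 Algorithm

The algorithm uses one of the estimates $W\in\{X,Y\}$ and a nondecreasing *score* $G:[0,\infty)\to(0,\infty)$. For a candidate count $k$, a large value of $G(W/k)$ is evidence that $k$ is too small. The algorithm finds the smallest candidate that the combined evidence does not reject.

> **Algorithm 1: ScoreMC$(F,\varepsilon,T,t)$**
>
> 1. If $F$ has fewer than $T$ solutions, return their number.
> 2. Run the core $t$ times, obtaining estimates $W_1,\dots,W_t$.
> 3. Draw $\theta$ uniformly from $(0,2)$.
> 4. Let $\hat k$ be the least integer $k\in[1,2^n]$ with $\prod_iG(W_i/k)<\theta$, or $2^n$ if there is none.
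> 5. Return $(1+\varepsilon)\hat k$.

Step 4 is a binary search and makes no SAT calls. The next lemma reduces the choice of score to two expectations.

**Lemma 3.** *Let $H:[0,\infty)\to(0,\infty)$ be nondecreasing, and let $p,q>0$. Suppose that for every formula,*
$$\mathsf E\big[H(W/N)^p\big]\le\alpha,\qquad \mathsf E\big[H(RW/N)^{-q}\big]\le\beta.$$
*Put $\rho=\alpha^{q/(p+q)}\beta^{p/(p+q)}$ and $G=\big((\beta/\alpha)^{1/(p+q)}H\big)^{\max\{p,q\}}$. Then ScoreMC has $\Pr[\mathsf{Error}_t]\le2\rho^t$. If $p=q$, then $\Pr[\mathsf{Error}_t]\le\rho^t$.*

*Proof.* Let $p'=p/\max\{p,q\}$ and $q'=q/\max\{p,q\}$. Let $\Pi_0=\prod_iG(W_i/N)$ and $\Pi_1=\prod_iG(RW_i/N)$. By independence, $\mathsf E[\Pi_0^{p'}]\le\rho^t$ and $\mathsf E[\Pi_1^{-q'}]\le\rho^t$.

An overestimate means $\hat k>N$, which forces $\theta\le\Pi_0$. Given the runs, this has probability $\min\{1,\Pi_0/2\}\le(\Pi_0/2)^{p'}$.

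An underestimate means $\hat k<N/R$, which forces $\theta>\Pi_1$ by monotonicity. Given the runs, this has probability
$$\max\{0,1-\Pi_1/2\}\le\min\{1,1/(2\Pi_1)\}\le(2\Pi_1)^{-q'}.$$
Hence $\Pr[\mathsf{Error}_t]\le(2^{-p'}+2^{-q'})\rho^t$. ∎

### 5.2 Repetition Reduction

For $T\ge4$, put $\sigma^2=2/(T-3)$. The following lemma, proved in Section 5.3, replaces the union bounds over levels in earlier analyses.

**Lemma 4.** *If $T\ge4$, then the stopped martingale $(X_{m\wedge M})$ converges in $L^2$ to $X$, and*
$$\mathsf E[X]=N,\qquad\operatorname{Var}[X]\le\sigma^2N^2.$$

**Theorem 1.** *For the XOR core of Section 2.1, every $\varepsilon>0$ and every $T\ge4$, there is an explicit score with which ScoreMC satisfies, for all $t\ge1$,*
$$\Pr[\mathsf{Error}_t]\le\left(1+\frac{T-3}{2}\Big(\frac{R-1}{R+1}\Big)^2\right)^{-t/2}.$$
*At the default threshold, this is at most $3^{-t}$ for $\varepsilon\ge\sqrt2-1$, and at most $0.411^t$ for all $\varepsilon>0$.*

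*Proof.* Put
$$u=\sigma\frac{R+1}{R-1},\qquad x_-=1-\sigma u,\qquad x_+=R(1+\sigma u),\qquad s^2=R\sigma^2(1+u^2).$$
Then $D:=x_+-x_-=(R-1)(1+u^2)$. Let $[x]$ be the point of $[x_-,x_+]$ nearest to $x$. We use $W=X$ and
$$H(x)=s^2+([x]-x_-)^2 .$$
By Lemma 4, $Z=X/N$ has mean $1$ and variance at most $\sigma^2$. Therefore
$$\mathsf E[H(Z)]\le s^2+\mathsf E[(Z-x_-)^2]\le(R+1)\sigma^2(1+u^2)=:\alpha.$$
The Cauchy–Schwarz inequality gives $H(x)\,\big((x_+-[x])^2+s^2\big)\ge s^2D^2$. Since $|x_+-[x]|\le|x_+-x|$,
$$\mathsf E\big[H(RZ)^{-1}\big]\le\frac{s^2+R^2\sigma^2(1+u^2)}{s^2D^2}=\frac{R+1}{D^2}=:\beta.$$
Thus $\alpha\beta=1/(1+u^{-2})$. Lemma 3 with $p=q=1$ gives the first claim.

At the default threshold, $u^{-2}\ge P(\varepsilon)/Q(\varepsilon)$, where
$$P=(9.84+29.52\varepsilon+16.68\varepsilon^2)(2+\varepsilon)^2,\qquad Q=2(2+2\varepsilon+\varepsilon^2)^2 .$$
All coefficients of $P-4.92\,Q$ are nonnegative, and $5.92^{-1/2}<0.411$. Moreover,
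$$P-8Q=-24.64+29.44\varepsilon+66.64\varepsilon^2+32.24\varepsilon^3+0.68\varepsilon^4$$
is increasing for $\varepsilon>0$ and positive at $\varepsilon=0.41<\sqrt2-1$. So $1+u^{-2}\ge9$ for $\varepsilon\ge\sqrt2-1$. ∎

To reach the optimal base, we must use the difference between the two tails. The next lemma is proved in Section 5.4.

**Lemma 5.** *For all $x\ge1$, all integers $j\ge0$ and all $z\in[0,1]$:*

1. $\Pr[Y<N/x]\le\big(1+T(x-1)^2/(2x)\big)^{-1}$. *For $x\ge4/3$, this is at most $32/(Tx)$.*
2. $\Pr[Y\ge xN]\le(8/x)^\kappa$.
3. *If $T\ge4$, then* $\Pr[Y\ge2^j(1+z)N]\le(97\sigma^2)^j\,\sigma^2/(\sigma^2+z^2)$.

**Theorem 2.** *With the parameters of Section 2.2, let*
$$\varrho=\Big(1+\frac r\kappa\Big)\,2^{-ab/(a+b)}.$$
*There are absolute constants $c_1,c_2>0$ such that, for all $\varepsilon>0$, $T\ge1$ and $t\ge1$, the least worst-case error of a rule applied to $t$ outcomes $(M,C_M)$ of the XOR core satisfies*
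$$(c_1\varrho)^{t+2}\le\mathsf{Opt}_t(\varepsilon,T)\le(c_2\varrho)^t.$$
*ScoreMC attains the upper bound with an explicit score.*

The proof is in Section 5.5. Lemma 1(1) gives $r=O(\Lambda+1)$. Hence, as $\Lambda\to\infty$, the number of runs that is necessary and sufficient for confidence $1-\delta$ is
$$(1+o(1))\,\frac{\log(1/\delta)}{\Lambda}+O(1).$$

**Corollary 1.** *The base of $\mathsf{Opt}_t(\varepsilon,T)$ is*

1. $\Theta(T^{-\nu/(\nu+1)})$ *for fixed $\varepsilon$ and $T\to\infty$, where $\nu=\lceil2\log(1+\varepsilon)\rceil$;*
2. $\Theta(\varepsilon^{-2\kappa/(\kappa+1)}\log\varepsilon)$ *for fixed $T$ and $\varepsilon\to\infty$.*

*Proof.* In the first case, $a=\nu\log T+O(1)$ and $b=\log T+O(1)$. In the second case, apply Lemma 1(2) with $r=2\log\varepsilon+O(1)$. ∎

Compare this with Proposition 2, letting $\delta\to0$ first. In the first limit, a median rule needs at least $2\nu/(\nu+1)-o(1)$ times as many runs as ScoreMC. In the second, it needs at least $2-o(1)$ times as many. The exponent $\nu/(\nu+1)$ jumps at $\varepsilon=\sqrt2-1,\ 1,\ 2\sqrt2-1,\ 3,\ 4\sqrt2-1,\dots$ These points include all four at which RoundMC changes its rounding.

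### 5.3 Proof of Lemma 4

Define $v(k)=\sigma^2k(k-T/2)$ for $k\ge T$, and $v(k)=0$ for $k<T$. Suppose a cell has size $k\ge T$, and let $k'$ be the size of the next cell. We claim that
$$k+4\,\mathsf E[v(k')]\le v(k). \tag{4}$$
By Proposition 1, each of the events $k'>k/2$ and $k'<k/2$ contributes exactly $k/8$ to $\mathsf E[(k'-k/2)^2]$.

*Case 1: $k=(1+z)T$ with $0\le z\le1/4$.* For $x\ge T$, both $x/(x-k/2)$ and $(x-T/2)/(x-k/2)$ are positive and nonincreasing. Evaluating them at $x=T$ gives
$$v(x)\le2\sigma^2(1-z)^{-2}(x-k/2)^2 .$$
Since $v$ vanishes below $T$ and $T>k/2$, we get $4\,\mathsf E[v(k')]\le\sigma^2k(1-z)^{-2}$. After division by $\sigma^2k$, inequality (4) reduces to $(1-z)^{-2}\le3/2+zT$. This holds at $z=0$ and at $z=1/4$, and hence between them by convexity.

*Case 2: $k>5T/4$.* For $0\le x\le T/2$,
$$x(T/2-x)\le(5T/8-x)^2\le(k/2-x)^2 .$$
The first inequality holds because $2x^2-\frac74Tx+\frac{25}{64}T^2$ has negative discriminant. So for all $x\ge0$,
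$$v(x)\le\sigma^2x(x-T/2)+\sigma^2(x-k/2)^2\,\mathbf 1[x<k/2].$$
Taking expectations gives $4\,\mathsf E[v(k')]\le\sigma^2k(k-T+3/2)$. Adding $k=\sigma^2k(T-3)/2$ gives (4).

We now show by induction on $m$ that $\operatorname{Var}[X_{m\wedge M}]\le v(N)$ for every solution set, including those with $N<T$. This is trivial if $m=0$ or $N<T$. Otherwise, condition on $h_1$. The rest of the process is twice the process started from the first cell. The law of total variance and (4) give
$$\operatorname{Var}[X_{m\wedge M}]\le N+4\,\mathsf E[v(C_1)]\le v(N)\le\sigma^2N^2.$$
The stopped martingale is thus bounded in $L^2$, so it converges in $L^2$ to $X$. The mean and the variance bound pass to the limit. ∎

### 5.4 Proof of Lemma 5

*Statement 1.* Let $m$ be the integer with $2^{m-1}T<N/x\le2^mT$. If $Y<N/x$, then $1\le M\le m$ and $X_{m\wedge M}\le Y<N/x$. By Proposition 1, $X_{m\wedge M}$ has mean $N$ and variance at most $2^mN<2N^2/(xT)$. Cantelli's inequality gives the first bound. For $x\ge4/3$, use $x-1\ge x/4$.

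*Statement 2.* We count tuples as in [1]. A set of $T$ points contains at least $T\prod_{i=1}^{\kappa-1}(T-2^{i-1})$ ordered, affinely independent $\kappa$-tuples. This number is at least $(T/4)^\kappa$. The claim is clear for $T=1$. For $T\ge2$ we have $T>2^{\kappa-2}$, so the last factor is at least $1\ge T/2^{\kappa-1}$ and every other factor is at least $T/2$.

Let $m\ge0$ be the largest integer with $2^m\le xN/T$. If $Y\ge xN$, then $M>m$, so $C_m\ge T$. An affinely independent $\kappa$-tuple survives $m$ constraints with probability $2^{-m\kappa}$. The expected number of surviving tuples is therefore at most $(N/2^m)^\kappa\le(2T/x)^\kappa$. Markov's inequality gives the bound.

*Statement 3.* Let $X^*=\max_{m\le M}X_m$. Then $Y\le X^*$, because $2^{M-1}T\le X_{M-1}$. Let $\phi_j(z)$ be the supremum of $\Pr[X^*\ge2^j(1+z)N]$ over all nonempty solution sets. We show by induction on $j$ that $\phi_j(z)$ obeys the stated bound.

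For $j=0$, stop the martingale at $M$ or when it first reaches $(1+z)N$, whichever comes first. By Lemma 4 and optional stopping, the stopped value has mean $N$ and variance at most $\sigma^2N^2$. This also holds when $N<T$, since then $M=0$. Cantelli's inequality gives $\phi_0(z)\le\sigma^2/(\sigma^2+z^2)$.

Let $j\ge1$. If $X^*\ge2^j(1+z)N$, there is a first time $\tau\le M$ with $X_\tau\ge(1+z/3)N$. Since a step at most doubles the value, $X_\tau\le2(1+z/3)N$. After time $\tau$, the process is a scaled copy of the process started from the $\tau$-th cell. There are two cases.

- If $X_\tau\ge3N/2$, which has probability at most $\phi_0(1/2)$, the process must still grow by a factor of at least $2^{j-1}(1+z)/(1+z/3)\ge2^{j-1}(1+z/2)$.
- If $X_\tau<3N/2$, which has probability at most $\phi_0(z/3)$, it must still grow by a factor of at least $2^{j-1}\cdot4/3$.

By the induction hypothesis,
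$$\phi_j(z)\le\phi_0(\tfrac12)\,\phi_{j-1}(\tfrac z2)+\phi_0(\tfrac z3)\,\phi_{j-1}(\tfrac13)\le(16+81)\,\sigma^2\,(97\sigma^2)^{j-1}\frac{\sigma^2}{\sigma^2+z^2}.$$
This completes the induction. ∎

### 5.5 Proof of Theorem 2

**Upper bound for $r=0$.** If the threshold is small, then $\varrho$ is bounded below and the claim is trivial. If it is large, Theorem 1 gives a base of at most $(1+\gamma^2T/36)^{-1/2}\le6\cdot2^{-a/2}$. This is at most $6\varrho$, because $b\le a$.

In the next two cases we apply Lemma 3 with $W=Y$, and write $Z=Y/N$. It suffices to show $\rho=O(\varrho)$.

**Upper bound for $r\ge1$ and a small threshold.** Take
$$H(x)=\max\{1,x/8\},\qquad p=\frac{\kappa r}{\kappa+r},\qquad q=1+\frac\kappa r\le24 .$$
By Lemma 5(2), $\Pr[H(Z)\ge y]\le y^{-\kappa}$ for $y>1$. Hence
$$\mathsf E[H(Z)^p]\le\frac{\kappa}{\kappa-p}=1+\frac r\kappa .$$
Next, $H(RZ)^{-1}=(8/R)\min\{R/8,1/Z\}$. We integrate the tail of this minimum, using the trivial bound on $[0,2]$ and Lemma 5(1) above $2$:
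$$\mathsf E\big[H(RZ)^{-q}\big]\le\Big(\frac8R\Big)^q\Big(2^q+\int_0^{R/8}\frac{32\,q\,x^{q-2}}{T}\,dx\Big)=\Big(\frac{16}R\Big)^q+\frac{256\,q}{(q-1)RT}.$$
We have $R^q\ge2^{\kappa+r}$, $RT\ge2^{\kappa+r-2}$ and $q/(q-1)=1+r/\kappa$. So the right side is $O(1+r/\kappa)\,2^{-\kappa-r}$, and
$$\rho=O(1+r/\kappa)\,2^{-(\kappa+r)p/(p+q)}.$$
Since $\kappa\le23r$,
$$\frac{(\kappa+r)q}{p+q}=\frac{(\kappa+r)^3}{(\kappa+r)^2+\kappa r^2}\le\frac{r}{\kappa+1}\Big(1+\frac\kappa r\Big)^3=\frac r{\kappa+1}+O(1).$$
By Lemma 1(2), $(\kappa+r)p/(p+q)\ge\Lambda-O(1)$. Thus $\rho=O(\varrho)$.

**Upper bound for $r\ge1$ and a large threshold.** Put
$$\kappa'=\kappa-11,\qquad a'=r\kappa'+g,\qquad b'=\kappa'+r-1,\qquad p=1,\qquad q=b'/a'.$$
From $\kappa\ge2r+22$ we get $2(r+2)\le b'\le r\kappa'$ and $a'\le(r+2)\kappa'$. Hence $q\le1$ and $q\kappa'\ge2$. Also $\sigma^2\le2.5/T$, so $97\sigma^2\le2^{-\kappa'-1}$.

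We use a step function with one step per doubling. Let $x_0=0$, let $x_j=3\cdot2^{j-2}$ for $1\le j\le r$, and let $x_{r+1}=2^r(1+\gamma/2)$. Define
$$H(x)=\begin{cases}2^{j\kappa'}&\text{if }x_j\le x<x_{j+1},\ 0\le j\le r,\\ 2^{a'}&\text{if }x\ge x_{r+1}.\end{cases}$$
Lemma 5(3) gives $\Pr[Z\ge x_j]\le2^{-j\kappa'-j}$ for $1\le j\le r$, and $\Pr[Z\ge x_{r+1}]\le10\cdot2^{-a'-r}$. Therefore $\mathsf E[H(Z)]\le7$.

For $0\le j<r$ we have $R/x_{j+1}\ge\frac23\,2^{r-j}\ge\frac43$. Lemma 5(1) gives
$$\Pr[RZ<x_{j+1}]\le48\cdot2^{j-r}/T\le2^{j-b'}.$$
Also $1+\gamma/3\le R/x_{r+1}\le2$, so the same lemma gives $\Pr[RZ<x_{r+1}]\le36\cdot2^{-g}$.

The function $H^{-q}$ is at most $2^{-2j}$ on $[x_j,x_{j+1})$ for $j<r$. It is at most $2^{g-b'}$ on $[x_r,x_{r+1})$, and it equals $2^{-b'}$ from $x_{r+1}$ on. Hence
$$\mathsf E\big[H(RZ)^{-q}\big]\le\sum_{j<r}2^{-j-b'}+36\cdot2^{-b'}+2^{-b'}\le39\cdot2^{-b'}.$$
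So $\rho\le39\cdot2^{-b'/(1+q)}=39\cdot2^{-\Lambda(a',b')}$. Finally, $a-a'=11r$, $b\le b'+12$ and $b'/a'\le2/r$. By (1), $\Lambda\le\Lambda(a',b')+34$. Thus $\rho=O(\varrho)$.

**Lower bound.** Take the formulas of Lemma 2. No estimate is correct for both. For any rule, the two error probabilities therefore add up to at least
$$\Sigma=\sum_{\mathbf o}\min\{P_0^{\otimes t}(\mathbf o),P_1^{\otimes t}(\mathbf o)\},$$
where $\mathbf o$ ranges over sequences of $t$ outcomes. It suffices to show $\Sigma\ge\Omega(\varrho)^{t+2}$.

*Large threshold.* Let $a''=a+4r+8$, $b''=b+8$ and $\Lambda''=\Lambda(a'',b'')$. Then $\Lambda''\le\Lambda+O(1)$. This is immediate for $r=0$, and for $r\ge1$ it follows from (1) and $b/a\le2/r$.

Consider a sequence with $j=\lfloor tb''/(a''+b'')\rfloor$ copies of $o_1$ and $t-j$ copies of $o_0$. It shows that
$$\Sigma\ge4^{-t}\min\{2^{-ja''},2^{-(t-j)b''}\}\ge4^{-t}\,2^{-t\Lambda''-b''}.$$
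Since $b''\le2\Lambda+9$ and $1+r/\kappa\le2$, this is $\Omega(\varrho)^{t+2}$.

*Small threshold.* Consider the sequences $(\omega_{j_1},\dots,\omega_{j_t})$ with $0\le j_i\le2w$ and $\sum_ij_i=tw$. They are well defined because $2w\le r+1$. Both bounds in Lemma 2(2) are exponential in $j$. So each such sequence has probability $\Omega(2^{-\Lambda})^t$ under both distributions.

The number of these sequences is the central coefficient of $(1+x+\dots+x^{2w})^t$. The coefficients of this polynomial are symmetric and unimodal, so the central one is at least
$$\frac{(2w+1)^t}{2wt+1}\ge\frac{(2w+1)^{t-1}}{2^t}.$$
Also $2w+1\ge\max\{1,r/(2\kappa)\}\ge(1+r/\kappa)/3$. Hence $\Sigma\ge\Omega(\varrho)^t/(1+r/\kappa)$. By Lemma 1, $\Lambda\ge r/2-O(1)$, so $(1+r/\kappa)\varrho^2=O(1)$. Therefore $\Sigma\ge\Omega(\varrho)^{t+2}$. ∎

## 6 Numerical Comparison

This section compares proved bounds. We have not run experiments.

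**RoundMC.** The table lists bases at the default threshold. The entries for RoundMC are $2\sqrt{p(1-p)}$, where $p$ is the larger of the two one-sided bounds in [13, Lemma 4].

| Tolerance | RoundMC | Theorem 1 |
|---|---|---|
| $\varepsilon<\sqrt2-1$ | 0.879 | 0.411 |
| $\sqrt2-1\le\varepsilon<3$ | 0.750 | 1/3 |
| $3\le\varepsilon<4\sqrt2-1$ | 0.456 | 1/3 |
| $\varepsilon\ge4\sqrt2-1$ | 0.410 | 1/3 |

As $\delta\to0$, the first two rows reduce the number of runs by factors of about $6.9$ and $3.8$. For $\varepsilon=0.8$ and $\delta=0.001$, RoundMC uses $T=72$ and $t=19$, so $tT=1368$. Theorem 1 allows $t=6$ at the same threshold. It also allows $T=12$ and $t=17$, so $tT=204$.

**FlexMC.** By [7, Lemma 4.1 and Eq. (7)], the bound on overestimates used by FlexMC is either trivial or at least
$$\Big(1+\tfrac{xT}2\min\{(1/x-1)^2,\varepsilon^2\}\Big)^{-1}$$
for some $x\in(0,1)$. This expression is smallest at $x=1/(1+\varepsilon)$, where it equals $1/(1+y)$ with $y=\varepsilon^2T/(2+2\varepsilon)$. That analysis therefore needs $y>1$, and it certifies no base below $2\sqrt y/(1+y)$. At the default threshold with $\sqrt2-1\le\varepsilon<1$, we have $y<15.1$, so its base exceeds $0.48$.

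FlexMC chooses $T$ to minimize $tT$. Elementary calculus gives $\ln\frac{1+y}{2\sqrt y}\le y/16$ for $y\ge1$. So at $\varepsilon=0.8$ and as $\delta\to0$, it needs $tT\ge(90-o(1))\ln(1/\delta)$. Theorem 1 with $T=12$ gives $tT\le30\ln(1/\delta)+12$.

**Large tolerances.** For $T=1$, the setting of ApproxMC7, every median rule has base $\Omega(\varepsilon^{-1/2})$. ScoreMC has base $\Theta(\varepsilon^{-1}\log\varepsilon)$. The default threshold equals $20$ for all large $\varepsilon$. There the optimal base is $\Theta(\varepsilon^{-12/7}\log\varepsilon)$, while the bound for RoundMC stays at $0.410$.

## 7 Conclusion

Replacing the median by a product of scores lowers the error bound of the ApproxMC core with dense XOR constraints from $O(t^{-1/2}0.75^t)$ to $3^{-t}$ for $\sqrt2-1\le\varepsilon<1$, at the same threshold. With suitable scores, the same algorithm attains the best base up to an absolute constant factor, for every tolerance and threshold.

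Two questions remain. The constants in Theorem 2 are far apart, so we do not claim that $1/3$ is the best base at the default threshold. Also, the lower bound concerns rules that see only the outcomes $(M,C_M)$. We do not know whether inspecting the enumerated solutions can reduce the error further.
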